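# DUELRANK: Near-Optimal Dynamic Regret for Adaptive Non-Stationary Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning to rank when the click model is unknown and may change in every round. Earlier guarantees for non-stationary ranking assume a known parametric model and pay for every change of its parameters. We give an efficient algorithm whose dynamic regret depends only on changes of the optimal ranking. With $L$ items, $K$ positions and at most $N$ expected clicks per round, its regret is $\tilde O(\sqrt{NL(K+H)T})$. Here $H$ counts how often the optimal item of a position changes, and the algorithm does not know $H$. We prove a matching lower bound. In the general click model of Lattimore et al. (2018), we further replace $H$ by the number of single-item moves, which can be $K$ times smaller.

## 1 Introduction

In online learning to rank, a learner repeatedly shows $K$ out of $L$ items and observes which are clicked. Much of the theory fixes a model of user behaviour, such as the cascade model (Kveton et al., 2015) or the position-based model (Lagrée et al., 2016). Since the right model is rarely known, Zoghi et al. (2017) and Lattimore et al. (2018) designed algorithms for whole classes of models. The latter's TopRank has regret $\tilde O(\sqrt{K^3LT})$ in a stationary environment.

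Click behaviour is seldom stationary. Li and de Rijke (2019) and Wang et al. (2019) therefore studied piecewise-stationary cascade models, leaving general click models open. Their bounds count every change of the parameters. A change in position bias, or in the appeal of an item nobody should be shown, need not affect the best ranking at all. We ask:

> **Q.1:** *In an unknown click model, can dynamic regret be bounded by the changes of the optimal ranking alone?*

The square-root rates in these works also rely on tuning by the number of changes. Hence:

> **Q.2:** *What is the optimal rate, and is it attainable without knowing the amount of change?*

Kleine Buening and Saha (2022) answered analogous questions for dueling bandits, where they pay only for switches of the Condorcet winner. We carry their method to ranking by letting *learning algorithms*, rather than arms, duel each other.

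### 1.1 Our Contributions

- **Adaptive algorithm (Q.1 and Q.2).** DUELRANK has dynamic regret $\tilde O(\sqrt{NL(K+H)T})$ for unknown $H$ (Theorem 3.1 and Corollary 3.2). Click probabilities, position bias and even the type of click model may change in every round.
- **Matching lower bounds (Q.2).** For $L\ge2K$, the rate is minimax optimal in all five parameters, up to logarithms. With $O(1)$ expected clicks per round, it is optimal already in the narrower model of TopRank (Theorem 3.3).
- **A finer measure of change (Q.1).** One new item at the top of a list changes all $K$ positions. In the model of TopRank, we show that it can be charged as a single change (Theorem 5.1).

### 1.2 Related Works

Randomly scheduled replays go back to Auer et al. (2019) and Chen et al. (2019). Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) used them to track best-arm switches, through an analysis of "bad segments". From Kleine Buening and Saha (2022) we take two further ideas. We bound the regret of each contestant directly, without a proxy benchmark. We also treat replays confined to one phase separately from unconfined ones.

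The reduction of Wei and Luo (2021) runs copies of a base learner at several time scales. It requires optimistic estimates and counts all changes of the model. The related results of Chen et al. (2021) and Wang (2022) also measure changes of the model.

Zhang (2026) recently obtained adaptive switching regret for oblivious adversarial multi-armed bandits. Treating each list as an arm, that result gives a factor of about $L^{K/2}$. Our random assignment of rounds to learners extends Zhang's split into main and challenge rounds.

## 2 Problem Setting

### 2.1 Non-Stationary Learning to Rank

A *list* is an injective map $\sigma:[K]\to[L]$ from positions to items. Before play, an adversary fixes a distribution on $\{0,1\}^K$ for every round and list. In round $t$, the learner shows $\sigma_t$ and observes a click vector $C_t$, freshly drawn from the corresponding distribution. The coordinates of $C_t$ may be dependent.

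Let $v_t(\sigma,k)$ be the probability of a click at position $k$ of list $\sigma$, and put
$$Y_t=\sum_kC_t(k),\qquad r_t(\sigma)=\sum_kv_t(\sigma,k),\qquad r_t^*=\max_\sigma r_t(\sigma).$$
The learner knows a bound $N\in[1,K]$ on all $r_t^*$. The choice $N=K$ is always valid. The *dynamic regret* is
$$\mathrm{DR}(T)=\mathbb E\sum_{t=1}^T\big(r_t^*-r_t(\sigma_t)\big).$$

**Assumption 1.** Each round has a list $\pi_t$ with $r_t(\pi_t)=r_t^*$ such that $v_t(\sigma,k)\ge v_t(\pi_t,k)$ whenever $\sigma(k)=\pi_t(k)$.

In words, a correctly placed item faces its strongest competition in the optimal list. If several sequences $(\pi_t)$ qualify, our bounds hold for each.

**Example 2.1 (The TopRank model).** Lattimore et al. (2018) give each item an attractiveness $\alpha(i)>0$. Stated for lists, they assume:

1. A list $\pi$ of the $K$ most attractive items, in decreasing order, is optimal.
2. If $\alpha(i)\ge\alpha(j)$, $\sigma(k)=i$, and $\sigma'$ exchanges $i$ and $j$, then $v(\sigma,k)\ge\frac{\alpha(i)}{\alpha(j)}v(\sigma',k)$.
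3. If $\alpha(\sigma(k))=\alpha(\pi(k))$, then $v(\sigma,k)\ge v(\pi,k)$.

This covers the document-based, cascade and position-based models. Conditions 1 and 3 imply Assumption 1. Assumption 1 also allows the click probability to be an arbitrary function of item and position, so it requires no common ordering of the items.

### 2.2 Measures of Non-Stationarity

All sums over $t$ below run from $2$ to $T$.

**1. Ranking Switches.** $S=\sum_t\mathbf 1\{\pi_t\ne\pi_{t-1}\}$.

**2. Slot Changes.** $H=\sum_t\sum_k\mathbf 1\{\pi_t(k)\ne\pi_{t-1}(k)\}$.

**3. Item Moves.** A *move* deletes one entry of a list and then inserts, at any position, an item absent from the remaining $K-1$ entries. Let $d(\pi,\pi')$ be the least number of moves from $\pi$ to $\pi'$, and set $U=\sum_td(\pi_{t-1},\pi_t)$.

**4. Total Variation.** $V=\sum_t\sum_k\max_\sigma|v_t(\sigma,k)-v_{t-1}(\sigma,k)|$.

For an interval $P$, we write $H_P,U_P,V_P$ for the same sums restricted to $t-1,t\in P$.

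**Remark 2.2.** One move can extend a common subsequence of two different lists by one entry, so $S\le U\le H\le KS$. A news feed that adds each new item at the top has $U=S$ and $H=KS$. If position bias fluctuates while the order of the items stays fixed, the model can change in every round although $H=0$.

Throughout, $L,T\ge2$, $\ell=\log(2LT)$ and $\Gamma=NKL\ell$. The letter $c$ denotes a positive universal constant that may differ between occurrences.

## 3 Proposed Algorithm: DUELRANK

DUELRANK runs copies of a base learner, called *replays*, on randomly chosen intervals. We write $\mathrm{Base}(m)$ for the learner tuned to at most $m$ rounds. When a replay ends, it duels every longer active replay.

---

**Algorithm 1: DUELRANK** (input: horizon $T$, base learner, and $A\ge K^2$)

Set $\Lambda=\lceil\log_2T\rceil+1$, $\lambda=8\Lambda^3\sqrt A$ and $M=1$. Repeat until round $T$:

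1. **Start a block.** Its *root* $J_0$ consists of the next $M$ rounds. Its *dyadic intervals* are $J_0$ and those obtained by repeated halving. The *level* of $J$ is $\log_2|J|$.
2. **Schedule.** Schedule each dyadic $J$ independently with probability $\sqrt{|J|/M}$. A scheduled $J$ receives a fresh copy of $\mathrm{Base}(|J|)$. It is *active* during $J$ until it is eliminated or the block ends.
3. **Play.** In round $t$, draw $h_t$ uniformly from $\{0,\dots,\Lambda-1\}$. If an active replay has level $h_t$, it chooses the list and receives the clicks. Otherwise, draw a list from the root's current distribution and update no learner.
4. **Duel.** After round $t$, consider all pairs $I\subsetneq J$ that were active in it and have $\max I=t$. Eliminate $J$ if
$$\hat R_I(I)-\hat R_J(I)\ge\lambda\sqrt{|I|},\qquad\text{where }\ \hat R_J(I)=\Lambda\sum_{s\in I:\ 2^{h_s}=|J|}Y_s.\tag{1}$$
5. **End the block.** If the root is eliminated, set $M=1$ and go to Step 1. Otherwise, if $t=\max J_0$, double $M$ and go to Step 1. In all other cases, return to Step 3.

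---

A block with parameter $M$ is preceded by at least $M-1$ rounds, so $M\le T$.

Our first base learner follows the ordered-slate algorithm of Kale et al. (2010), with the projection step of Herbster and Warmuth (2001) for tracking. That algorithm assumes rewards that add over item–position pairs. We show that Assumption 1 is enough.

---

**Algorithm 2: SLOT$(m)$**

Let $\eta=\min\{1/L,\sqrt{K\ell/(NLm)}\}$. Let $\mathcal P$ be the set of $K\times L$ matrices with entries at least $\eta$, row sums $1$ and column sums at most $1$. Start with $p\equiv1/L$. In each round:

1. Draw $\sigma$ with $\Pr(\sigma(k)=j)=p(k,j)$, using a Birkhoff–von Neumann decomposition.
2. Set $\hat w(k,j)=C(k)\mathbf 1\{\sigma(k)=j\}/p(k,j)$.
3. Replace $p$ by $\arg\min_{u\in\mathcal P}D(u,pe^{\eta\hat w})$. Here $D(u,q)=\sum(u\log(u/q)-u+q)$, and all operations are entrywise.

---

Each round needs one decomposition and at most one convex program in $KL$ variables.

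### 3.1 Main Result

**Theorem 3.1 (Dynamic Regret of DUELRANK).** *Let Assumption 1 hold, and run DUELRANK with SLOT and $A=25\Gamma$. Consider any partition of $[T]$ into intervals $P_i$, each satisfying $H_{P_i}\le K$ or $V_{P_i}\le\sqrt{\Gamma/|P_i|}$. Then*
$$\mathrm{DR}(T)\le c\,\ell^5\sqrt{NKL}\,\sum_i\sqrt{|P_i|}.$$

**Corollary 3.2.** *Without knowing $S$, $H$ or $V$, the algorithm satisfies*
$$\mathrm{DR}(T)\le c\,\ell^5\min\Big\{\sqrt{NL(K+H)T},\ \ \sqrt{NKLT}+(NKLV)^{1/3}T^{2/3}\Big\}.$$
*In particular, $\mathrm{DR}(T)=\tilde O(\sqrt{NKL(S+1)T})$.*

For $S=0$ this is at most $\tilde O(K\sqrt{LT})$, so nothing is lost against the worst-case rate of TopRank.

**Theorem 3.3 (Lower Bounds).** *Let $L\ge2K$ and $0\le H\le K(T-1)$. For every algorithm, there are instances with at most $H$ slot changes and at most $H/K$ ranking switches such that:*

*(a) Assumption 1 holds, $r_t^*\le N$, and $\mathrm{DR}(T)\ge c\min\{NT,\sqrt{NL(K+H)T}\}$.*

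*(b) Provided $T\ge(K+H)K^2L$, every round follows the TopRank model, $r_t^*\le1$, and $\mathrm{DR}(T)\ge c\sqrt{L(K+H)T}$.*

These bounds apply even to algorithms that know $H$. Adaptivity therefore costs at most logarithmic factors.

## 4 Regret Analysis of DUELRANK

**Challenges in the Ranking Setting.** In dueling bandits, the Condorcet winner does not lose a duel by a significant margin during its phase. Thus the elimination of every arm certifies a switch. There are too many lists to eliminate one at a time, so our contestants are learners. A learner *can* lose a duel while the ranking is constant. For instance, two items may look identical for a long time and then separate sharply, and a fresh replay will react faster than an old one. A lost duel therefore certifies no change.

**Key Ideas to Overcome these Challenges.** Instantaneous dynamic regret is nonnegative. A learner with small total regret can therefore perform badly on only a few intervals, and the random schedule is unlikely to select any of them. Conversely, a learner with large regret has many bad intervals, one of which is soon selected. Both arguments need only an expected regret bound for the base learner.

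### 4.1 Proof Outline of Theorem 3.1

**Definition 4.1.** An interval $P$ is *$A$-calm* for a base learner if the following holds for every $m\le T$. When run in time order on any fixed set of at most $m$ rounds of $P$, $\mathrm{Base}(m)$ has expected dynamic regret at most $\sqrt{Am}$.

**Lemma 4.2.** *Under Assumption 1, $P$ is $25\Gamma$-calm for SLOT if $H_P\le K$ or $V_P\le\sqrt{\Gamma/|P|}$.*

**Proposition 4.3.** *For any base learner, any $A\ge K^2$, and any partition of $[T]$ into $A$-calm intervals $P_i$, DUELRANK satisfies*
$$\mathrm{DR}(T)\le c\,\Lambda^{9/2}\sqrt A\,\sum_i\sqrt{|P_i|}.$$

Theorem 3.1 follows from these two statements, since $\Lambda\le c\ell$. Appendix A proves the proposition in three steps. We bound the probability of a false alarm, bound the regret of each replay before its elimination, and count the blocks that meet each $P_i$. Appendix B proves the lemma and Corollary 3.2.

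## 5 Tighter Bounds Under Ordered Preferences

When items are ordered by quality, shifting good items down a list is harmless to the positions that receive them.

**Assumption 2.** The list $\pi_t$ is optimal, and $v_t(\sigma,k)\ge v_t(\pi_t,k)$ whenever $\sigma(k)\in\{\pi_t(1),\dots,\pi_t(k)\}$.

The TopRank model satisfies this assumption. To see it, exchange $\sigma(k)$ with $\pi_t(k)$ and apply conditions 2 and 3.

**Theorem 5.1.** *Under Assumption 2, DUELRANK with the base learner MOVE below and $A=100\Gamma$ satisfies, for unknown $U$,*
$$\mathrm{DR}(T)\le c\,\ell^5\sqrt{NL(K+U)T}.$$

**Remark 5.2.** For the news feed of Remark 2.2 with $S\ge K$, this improves the slot-change bound by a factor of order $\sqrt K$. Since $U\le H$, Theorem 3.3(b) shows that it is optimal up to logarithms when $N=O(1)$.

MOVE treats each list as an expert that recommends its first unused item, as in the sleeping bandits of Kleinberg et al. (2010). It builds on Exp4 (Auer et al., 2002) and fixed share (Herbster and Warmuth, 1998). Its update adds the contributions of the positions instead of multiplying them, which lets us handle arbitrary dependence between clicks.

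---

**Algorithm 3: MOVE$(m)$**

Take $\eta$ as in SLOT, and start with the uniform distribution $\mu$ on lists. In each round:

1. For $k=1,\dots,K$, let $f_k(\rho)$ be the first entry of list $\rho$ not among $\sigma(1),\dots,\sigma(k-1)$. Let $q_k(j)=\mu\{\rho:f_k(\rho)=j\}$. Draw $\sigma(k)$ from the unused items with probabilities
$$p_k(j)=\big(1-\eta(L-k+1)\big)q_k(j)+\eta.$$
2. Put $x_k=\eta/p_k(\sigma(k))$. Multiply $\mu(\rho)$ by
$$g(\rho)=1+\sum_kC(k)\,\mathbf 1\{f_k(\rho)=\sigma(k)\}\,(x_k+x_k^2),$$
and normalize.
3. Replace $\mu$ by the law of a list drawn from $\mu$ and subjected to $d$ uniformly random moves, where $d\ge0$ has probability $m(m+1)^{-d-1}$.

---

Theorem 5.1 is proved in Appendix C.

## 6 Discussion

Under Assumption 1, we determined the minimax dynamic regret of learning to rank up to logarithms, and attained it without knowing the amount of change.

**Future Work.** Three questions remain. First, within the narrower TopRank model, our upper and lower bounds differ by $\sqrt N$, so they match only when clicks are few. Second, MOVE stores a weight for every list, and we do not know a polynomial-time algorithm with its guarantee. Third, particular known models may admit better rates, as the stationary cascade model does (Vial et al., 2022).

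## A Proof of Proposition 4.3

Call the $P_i$ *phases*. Extend the last phase beyond $T$ by rounds without clicks, which preserves calmness. An interval is *confined* if it lies in one phase. For $X\subseteq[T]$, define
$$\Phi(X)=\sum_i\sqrt{|X\cap P_i|},$$
and note that $\Phi(X)\ge\sqrt{|X|}$.

### A.1 Preliminaries

Until Section A.5, fix a block and condition on the history before it. The letters $I,J$ denote its dyadic intervals. Let $\xi_J$ indicate that $J$ is scheduled, and let $\mathbf h=(h_t)_{t\in J_0}$.

Give every $J$, scheduled or not, a *virtual run* of $\mathrm{Base}(|J|)$ on all rounds $t\in J$ with $2^{h_t}=|J|$. Each run has its own independent randomness and click draws. The algorithm can be realized by following a virtual run for as long as its replay is active. Rounds that update no learner use separate randomness. Given $\mathbf h$, all runs and all coins $\xi_J$ are mutually independent.

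Let $\sigma_t^J$ and $Y_t^J$ be the lists and click counts of run $J$, and define $\hat R_J$ from this run. For $X\subseteq J$, put
$$G_J(X)=\Lambda\sum_{t\in X:\ 2^{h_t}=|J|}\big(r_t^*-r_t(\sigma_t^J)\big).$$
This is nonnegative and additive in $X$. If $P(J)$ is the phase containing $\min J$, calmness gives
$$\mathbb E\big[G_J(J\cap P(J))\mid\mathbf h\big]\le\Lambda\sqrt{A|J|}.\tag{2}$$

**Lemma A.1.** *Let $\mathcal E$ be the event that, for all $I\subseteq J$,*
$$\Big|\hat R_J(I)+G_J(I)-\sum_{t\in I}r_t^*\Big|\le\frac\lambda4\sqrt{|I|}.$$
*Then $\Pr(\mathcal E^c)\le1/(4\Lambda T^2)$.*

*Proof.* Round $t$ contributes
$$\Lambda\mathbf 1\{2^{h_t}=|J|\}\big(Y_t^J+r_t^*-r_t(\sigma_t^J)\big)$$
to $\hat R_J(I)+G_J(I)$. This lies in $[0,2\Lambda K]$ and has mean $r_t^*$ given the past. By Azuma–Hoeffding, each inequality fails with probability at most
$$2\exp\big(-\lambda^2/(32\Lambda^2K^2)\big)\le2e^{-2\Lambda^4}.$$
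There are at most $2T\Lambda$ pairs. The claim follows from $\Lambda\ge2$ and $T\le2^\Lambda$. ∎

On $\mathcal E$, the left side of (1) is within $\frac\lambda2\sqrt{|I|}$ of $G_J(I)-G_I(I)$. Consequently, on $\mathcal E$,
$$\text{(1) holds}\ \Longrightarrow\ G_J(I)\ge\tfrac\lambda2\sqrt{|I|},\tag{3}$$
$$G_J(I)\ge2\lambda\sqrt{|I|}\ \text{ and }\ G_I(I)\le\tfrac\lambda2\sqrt{|I|}\ \Longrightarrow\ \text{(1) holds}.\tag{4}$$

### A.2 False Alarms Are Rare

Let $\mathcal F_J$ be the event that some scheduled $I\subsetneq J$ with $I\subseteq P(J)$ has $G_J(I)\ge\frac\lambda2\sqrt{|I|}$. By (3), on $\mathcal E\cap\mathcal F_J^c$, replay $J$ is not eliminated during $P(J)$.

**Lemma A.2.** $\Pr(\mathcal F_J\mid\mathbf h)\le1/(4\Lambda)$.

*Proof.* Condition also on run $J$. A union bound over the eligible $I$ bounds the probability by
$$\sum_I\sqrt{\frac{|I|}M}\,\mathbf 1\Big\{G_J(I)\ge\tfrac\lambda2\sqrt{|I|}\Big\}\le\frac2{\lambda\sqrt M}\sum_IG_J(I)\le\frac{2\Lambda}{\lambda\sqrt M}\,G_J(J\cap P(J)).$$
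The last step uses that intervals of one level are disjoint. By (2), the expectation is at most $2\Lambda^2\sqrt A/\lambda=1/(4\Lambda)$. ∎

### A.3 Regret Before Elimination

Let $B\subseteq[T]$ be the set of rounds actually played in the block. Let $\bar J$ be the set of rounds in which $J$ is active. It is a possibly empty initial segment of $J\cap B$.

**Lemma A.3.** *For every unconfined $J$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,G_J(\bar J)\big]\le14\lambda\,\mathbb E\Phi(\bar J)+6\lambda\Lambda\sqrt{|J|}\,\Pr(\min J\in B).$$

*Proof.* Call a confined $I\subset J$ *bad* if $G_J(I)\ge2\lambda\sqrt{|I|}$. Singletons are never bad, since $\Lambda K<2\lambda$.

*Step 1: large regret requires many bad intervals.* Every confined $I\subset J$ satisfies
$$G_J(I)\le2\lambda\sqrt{|I|}+3\lambda\sum_{\text{bad }I'\subseteq I}\sqrt{|I'|}.$$
This is immediate if $I$ is not bad. If $I$ is bad, apply induction to its halves. Their leading terms total $2\sqrt2\lambda\sqrt{|I|}$, which the term $I'=I$ covers.

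Each $\bar J\cap P_i$ is a disjoint union of dyadic intervals, with at most two of each length. The square roots of these lengths sum to at most $7\sqrt{|\bar J\cap P_i|}$. Hence
$$G_J(\bar J)\le14\lambda\Phi(\bar J)+3\lambda\sum_{\text{bad }I\subseteq\bar J}\sqrt{|I|}.\tag{5}$$

*Step 2: few bad intervals pass before elimination.* For confined $I$, define
$$\mathcal W_I=\{\xi_I=1\}\cap\mathcal F_I^c\cap\big\{G_I(I)\le\tfrac\lambda2\sqrt{|I|}\big\}.$$
The coin $\xi_I$ is independent of the other two events. By Lemma A.2, (2) and Markov's inequality,
$$\Pr(\mathcal W_I\mid\mathbf h)\ge\sqrt{\frac{|I|}M}\Big(1-\frac1{4\Lambda}-\frac1{4\Lambda^2}\Big)\ge\frac12\sqrt{\frac{|I|}M}.$$
Given $\mathbf h$, the event $\mathcal W_I$ depends only on run $I$ and the coins of intervals inside $I$. These events are therefore conditionally independent across disjoint $I$, and independent of run $J$.

List the bad intervals of level $h$ in time order. Let $n_h$ count them up to and including the first for which $\mathcal W_I$ occurs, or all of them if there is none. The list is determined by $\mathbf h$ and run $J$. Comparison with a geometric variable gives $\mathbb En_h\le2\sqrt{M/2^h}$. Thus
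$$Z_J:=\sum_h2^{h/2}n_h\qquad\text{satisfies}\qquad\mathbb EZ_J\le2\Lambda\sqrt M.$$

Suppose $\mathcal E$ holds and $\mathcal W_I$ occurs for a bad $I\subseteq\bar J$. Then $I$ stays active to its end and eliminates $J$ by (4). So, on $\mathcal E$, the sum in (5) is at most $\xi_J\mathbf 1\{\min J\in B\}Z_J$.

These three factors are independent. The event $\{\min J\in B\}$ depends only on level draws before $J$ and on the runs and coins of intervals that start earlier. The variable $Z_J$ depends only on level draws in $J$, runs of intervals inside $J$, and coins of its strict subintervals. Taking expectations in (5), with $\mathbb E\xi_J=\sqrt{|J|/M}$, proves the lemma. ∎

### A.4 Combining Confined and Unconfined Replays

**Lemma A.4.** *The expected regret in the block is at most $c\lambda\Lambda\big(\sqrt M+\mathbb E\Phi(B)\big)$.*

*Proof.* Fix a level. If $J$ is confined, (2) gives
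$$\mathbb EG_J(\bar J)\le\mathbb E[\xi_JG_J(J)]\le\Lambda\sqrt A\,|J|/\sqrt M.$$
These terms sum to at most $\Lambda\sqrt{AM}$.

An unconfined interval that meets a phase contains an endpoint of that phase. Each phase therefore meets at most two unconfined intervals of the level. Moreover, at most one interval of the level starts in $B$ without being contained in $B$. Summing over unconfined $J$ gives
$$\sum_J\Phi(\bar J)\le2\Phi(B),\qquad\sum_J\sqrt{|J|}\,\mathbf 1\{\min J\in B\}\le\sqrt M+2\Phi(B).$$
The event $\mathcal E^c$ contributes at most $\Lambda KM\Pr(\mathcal E^c)\le K$. With Lemma A.3, we obtain
$$\sum_{J\text{ of the level}}\mathbb EG_J(\bar J)\le c\lambda\Lambda\big(\sqrt M+\mathbb E\Phi(B)\big).\tag{6}$$

The rounds that update some learner have total regret $\Lambda^{-1}\sum_JG_J(\bar J)$. There are at most $\Lambda$ levels, so the right side of (6) bounds its expectation.

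For the other rounds, let $\Delta_t\ge0$ be the expected regret of the root's current distribution in round $t$. Both $\Delta_t$ and $\mathbf 1\{t\in B\}$ are determined before $h_t$ is drawn. These rounds therefore cost at most $\mathbb E\sum_{t\in B}\Delta_t=\mathbb EG_{J_0}(B)$, which is bounded by (6) at the root's level. ∎

### A.5 Summing Over Blocks

Let $\nu_i$ be the number of blocks that play a round of $P_i$. Consider a block that starts in $P_i$. By Lemmas A.1 and A.2, its root is eliminated during $P_i$ with conditional probability at most $1/(2\Lambda)$.

Divide the blocks starting in $P_i$ into consecutive groups of $\Lambda$. Given the past, a group has no such elimination with probability at least $1/2$. In that case no further group starts in $P_i$. Otherwise all $\Lambda$ blocks would have been completed, using at least $2^\Lambda-1\ge T$ rounds. Allowing for one block that starts before $P_i$, we get $\mathbb E\nu_i\le2\Lambda+1$.

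Index the blocks by $b$. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E\sum_b\Phi(B_b)\le\sum_i\mathbb E\sqrt{\nu_i\,|P_i\cap[T]|}\le\sqrt{2\Lambda+1}\;\Phi([T]).$$
Every block with $M_b>1$ follows a completed block of length $M_b/2$. Therefore
$$\sum_b\sqrt{M_b}\le(1+\sqrt2)\sum_b\sqrt{|B_b|}\le3\sum_b\Phi(B_b).$$
Summing Lemma A.4 by the tower property gives $\mathrm{DR}(T)\le c\lambda\Lambda^{3/2}\Phi([T])$. This proves Proposition 4.3. ∎

## B Missing Details from Sections 3 and 4

### B.1 Proof of Lemma 4.2

If $\eta=1/L$, then $m\le KL\ell/N$, and the regret is at most $Nm\le\sqrt{\Gamma m}$. Assume now that $\eta<1/L$, so that
$$\eta LNm=K\ell/\eta=\sqrt{\Gamma m},\qquad\log(1/\eta)\le\ell.\tag{7}$$

For a list $\rho$, define
$$\underline r_t(\rho)=\sum_k\min\{v_t(\sigma,k):\sigma(k)=\rho(k)\}\le N.$$
Assumption 1 says that $\underline r_t(\pi_t)=r_t^*$.

Index the rounds of the run by $s$. Let $(\rho_s)$ be any fixed sequence of lists with at most $K$ slot changes, and put
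$$u_s(k,j)=(1-\eta L)\mathbf 1\{\rho_s(k)=j\}+\eta.$$
Then $u_s\in\mathcal P$. Entrywise, $\eta\hat w_s\le1$ and $p_s\hat w_s^2=\hat w_s$. Also, $\langle p_s,\hat w_s\rangle=Y_s$. The Pythagorean inequality for $D$, and $e^x\le1+x+x^2$ on $[0,1]$, yield
$$\begin{aligned}D(u_s,p_{s+1})-D(u_s,p_s)&\le-\eta\langle u_s,\hat w_s\rangle+\eta Y_s+\eta^2\sum_{k,j}\hat w_s(k,j)\\&=\eta Y_s-\eta(1-\eta L)\sum_k\hat w_s(k,\rho_s(k)).\end{aligned}$$

Given the past, $\hat w_s(k,j)$ has mean $\mathbb E[v_s(\sigma,k)\mid\sigma(k)=j]$. The last sum thus has conditional mean at least $\underline r_s(\rho_s)$.

Initially, $D(u_1,p_1)\le K\log L$. All rows of all $u_s$ have the same entropy, so each slot change increases the divergence by at most $\log(1/\eta)$. Telescoping and using (7),
$$\sum_s\big(\underline r_s(\rho_s)-\mathbb EY_s\big)\le\eta LNm+2K\ell/\eta=3\sqrt{\Gamma m}.$$

If $H_P\le K$, take $\rho_s=\pi_s$. Passing to a subsequence of rounds cannot increase the number of slot changes.

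If $V_P\le\sqrt{\Gamma/|P|}$, take $\rho_s=\pi_{\min P}$. Within $P$, both $r_t^*$ and $\underline r_t(\pi_{\min P})$ change by at most $V_P$, so $\underline r_s(\rho_s)\ge r_s^*-2V_P$. The additional regret is at most $2V_P\min\{m,|P|\}\le2\sqrt{\Gamma m}$. ∎

### B.2 Proof of Corollary 3.2

Partition $[T]$ greedily into maximal intervals with $H_{P_i}\le K$. Each interval except the last, together with its outgoing transition, contains more than $K$ slot changes. There are therefore at most $1+H/K$ intervals, and Cauchy–Schwarz gives the first bound.

For the second, partition greedily subject to $V_{P_i}\le\sqrt{\Gamma/|P_i|}$. Let $V_i^+$ be the variation of $P_i$ including its outgoing transition. Except for the last interval, maximality gives $V_i^+\ge\sqrt{\Gamma/(2|P_i|)}$. Hence
$$\sqrt{\Gamma|P_i|}\le2^{1/6}(\Gamma V_i^+)^{1/3}|P_i|^{2/3}.$$
By Hölder's inequality, these terms sum to at most $2^{1/6}(\Gamma V)^{1/3}T^{2/3}$. The last interval adds at most $\sqrt{\Gamma T}$. ∎

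### B.3 Proof of Theorem 3.3

We use the standard argument of Auer et al. (2002) in the following form.

**Lemma B.1.** *Let $i^*$ be uniform on $n\ge2$ candidates, let $b\le1/4$, and let $\varepsilon=\min\{b,\frac14\sqrt{bn/m}\}$. In each of $m$ rounds, a learner tries at most one candidate. It sees a Bernoulli variable with mean $b+\varepsilon$ for $i^*$ and mean $b$ for any other candidate. Then the expected number of rounds in which it does not try $i^*$ is at least $m/4$.*

*Proof.* Let $m_i$ count the trials of $i$. Let $\mathbb E_i$ refer to $i^*=i$, and $\mathbb E_0$ to the environment with all means $b$. Since $\mathrm{kl}(b,b+\varepsilon)\le2\varepsilon^2/b$, the chain rule and Pinsker's inequality give
$$\mathbb E_im_i\le\mathbb E_0m_i+m\varepsilon\sqrt{\mathbb E_0m_i/b}.$$
The average over $i$ is at most $m/n+m\varepsilon\sqrt{m/(bn)}\le3m/4$. ∎

Let $Q=1+\lfloor H/K\rfloor$, so that $(K+H)/2\le QK\le K+H$. Both constructions have $Q$ epochs, each with an independent, uniformly random list $\pi$. Clicks are independent across positions, and leftover rounds repeat the last model. The budgets on slot changes and ranking switches are then met.

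Given all other entries of $\pi$, the entry $\pi(k)$ is uniform on $n=L-K+1\ge\max\{2,L/2\}$ items. It suffices to bound the regret averaged over the random lists.

**(a)** Each epoch has $m=\lfloor T/Q\rfloor$ rounds. With $b=N/(4K)$ and $\varepsilon$ from Lemma B.1, set
$$v(\sigma,k)=b+\varepsilon\mathbf 1\{\sigma(k)=\pi(k)\}.$$
Assumption 1 holds, and $r_t^*\le N$. Fix an epoch and a position $k$, and reveal all entries of $\pi$ except $\pi(k)$. Feedback from the other positions can then be simulated, so Lemma B.1 applies. Summing over epochs and positions, the regret is at least
$$QK\varepsilon m/4\ge c\min\{NT,\sqrt{NL(K+H)T}\}.$$

**(b)** Each epoch has $K$ stages of $m=\lfloor T/(QK)\rfloor\ge K^2L$ rounds. Take $b=1/4$, so that $\varepsilon=\frac18\sqrt{n/m}\le1/(8K)$. In stage $k$, let $F=\{\pi(1),\dots,\pi(k-1)\}$ and set
$$\alpha(j)=\tfrac14+\varepsilon\mathbf 1\{j=\pi(k)\}+2\varepsilon\mathbf 1\{j\in F\},\qquad v(\sigma,k')=\begin{cases}2\varepsilon\mathbf 1\{\sigma(k')\in F\}&k'<k,\\ \alpha(\sigma(k))&k'=k,\\0&k'>k.\end{cases}$$

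We check Example 2.1. Equally attractive items are interchangeable, which gives condition 3 and the tied case of condition 2. Condition 2 is an equality at positions $k'\ge k$. At earlier positions, its right side vanishes whenever $\alpha(i)>\alpha(j)$.

The list $\pi$ is sorted by $\alpha$ and has value $\frac14+(2k-1)\varepsilon\le1$. No list with $\sigma(k)=\pi(k)$ does better. Every other list loses at least $\varepsilon$:

- If $\sigma(k)\in F$, it gains $\varepsilon$ at position $k$ but loses $2\varepsilon$ at some earlier position.
- Otherwise, it loses $\varepsilon$ at position $k$ and gains nowhere.

Thus condition 1 holds, with the same $\pi$ throughout the epoch.

Earlier stages do not depend on $\pi(k)$, and in stage $k$ only position $k$ does. Lemma B.1 therefore applies to each stage. The regret is at least $QK\varepsilon m/4\ge c\sqrt{L(K+H)T}$. ∎

## C Proof of Theorem 5.1

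We show that every interval with $U_P\le K$ is $100\Gamma$-calm for MOVE. As in Section B.2, $[T]$ splits into at most $1+U/K$ such intervals. Proposition 4.3 then gives the theorem.

The case $\eta=1/L$ is trivial, as in Section B.1. Assume $\gamma:=\eta L<1$, so that (7) holds. For the first two steps, fix a round and condition on the past.

**Step 1: the normalizer.** Let $z=\sum_\rho\mu(\rho)g(\rho)$. Writing $p=p_k(\sigma(k))$, we have $q_k(\sigma(k))\le(p-\eta)/(1-\gamma)$ and
$$(p-\eta)(x_k+x_k^2)=\eta(1-x_k^2)\le\eta.$$
Therefore
$$\log z\le\sum_kC(k)\,q_k(\sigma(k))(x_k+x_k^2)\le\frac{\eta Y}{1-\gamma}.\tag{8}$$

**Step 2: the optimal list.** Put $\theta_k=v(\pi,k)$ and $\iota_k=\mathbf 1\{\sigma(k)=f_k(\pi)\}$. Only $k-1$ items precede position $k$, so $f_k(\pi)\in\{\pi(1),\dots,\pi(k)\}$. By Assumption 2, $\iota_k=1$ implies $v(\sigma,k)\ge\theta_k$.

For the analysis only, we thin the clicks. If $\iota_k=1$, keep a click at position $k$ with probability $\theta_k/v(\sigma,k)$. If $\iota_k=0$, discard it. The resulting bits satisfy
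$$C'_k\le C(k)\iota_k,\qquad\mathbb E[C'_k\mid\sigma]=\theta_k\iota_k.$$
Let $b_k=C'_k(x_k+x_k^2)$, so that $g(\pi)\ge1+\sum_kb_k$.

For $a,b\ge0$, we have $(1+a)(1+b)\le(1+a+b)e^{ab}$. By induction,
$$\log g(\pi)\ge\sum_k\log(1+b_k)-\sum_{k<k'}b_kb_{k'}.$$
Since $x_k\le1$, we have $\log(1+b_k)\ge C'_kx_k$ and $b_k\le2C'_kx_k$. The sampling rule gives
$$\mathbb E[\iota_kx_k\mid\sigma(1),\dots,\sigma(k-1)]=\eta.$$
Hence $\mathbb E[C'_kx_k]=\eta\theta_k$. For $k<k'$, condition first on $\sigma$ and then on its prefixes to obtain
$$\mathbb E[b_kb_{k'}]\le4\,\mathbb E[C'_kx_k\,\iota_{k'}x_{k'}]=4\theta_k\,\mathbb E[\iota_kx_k\,\iota_{k'}x_{k'}]=4\eta^2\theta_k.$$
As $\sum_k\theta_k=r^*$ and $\eta K\le\gamma$, it follows that
$$\mathbb E\log g(\pi)\ge\eta(1-4\gamma)r^*.\tag{9}$$

**Step 3: summing over rounds.** Index the rounds of the run by $s$. Let $d_s=d(\pi_s,\pi_{s+1})$, repeating the last list after the final round. The triangle inequality gives $\sum_sd_s\le K$. Each list admits at most $K^2L$ moves, so
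$$\mu_{s+1}(\pi_{s+1})\ge\mu_s(\pi_s)\,\frac{g_s(\pi_s)}{z_s}\cdot\frac m{m+1}\big((m+1)K^2L\big)^{-d_s}.$$
The initial weight is at least $L^{-K}$, and the final weight is at most $1$. Thus
$$\sum_s\big(\log g_s(\pi_s)-\log z_s\big)\le K\log L+1+K\log\big((m+1)K^2L\big)\le5K\ell.$$

Take expectations, insert (8) and (9), and multiply by $(1-\gamma)/\eta$. Using $(1-\gamma)(1-4\gamma)\ge1-5\gamma$ and (7), we conclude that
$$\sum_s\big(r_s^*-\mathbb EY_s\big)\le5\gamma Nm+5K\ell/\eta=10\sqrt{\Gamma m}.$$
This is the required calmness. ∎
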